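# High-dimensional canonical correlation analysis with serially dependent signal and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the error of canonical correlation analysis (CCA) for two large panels whose signal and noise are both dependent over time. The signal has finite rank and is otherwise arbitrary. The noise series may be non-Gaussian, may have different autocovariances and unit roots, and may be correlated in small groups across the panels. We locate the edge of the noise spectrum and the outliers, and we compute the limiting angles between estimated and true canonical variables. The answers are explicit for stationary data with a common spectral density and for Johansen's estimates of cointegrating relations.

## 1 Introduction

### 1.1 Background

CCA (Hotelling, 1936) looks for the most correlated linear combinations of two panels. When both panels have a width comparable to the number of observations, the sample correlations are inflated (Wachter, 1980; Bao et al., 2019). The estimated canonical variables also miss the true ones by an angle that does not vanish.

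Bykhovskaya and Gorin (2023), hereafter BG, found this angle for independent observations. Their Appendix A allows either the signal or the noise to depend on time, but not both, and they list the joint case first among their open problems. Yet in macroeconomic panels every series is typically persistent. This paper treats the joint case.

### 1.2 High-dimensional CCA with serial dependence

Our main result, Theorem 3.1, reduces the outliers and the angles to a matrix of fixed size built from the signal paths and the second moments of the noise. We evaluate it in two settings. Theorem 2.1 covers stationary data with a common spectral density, and gives the formulas of BG when that density is constant. Theorem 3.2 gives the angle between estimated and true cointegrating relations.

The law of large numbers in BG averages over time. We average over series. The noise is first replaced by a deterministic penalty, and the actual series are then restored one group at a time. Along this path a Schur complement is a matrix sub- or supermartingale whose drift controls its own fluctuations.

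### 1.3 Other related literature

**Independent observations.** Ma and Yang (2023) locate the outliers for non-Gaussian data. Bykhovskaya, Gorin and Sodin (2025) describe them near the threshold. Pu, Zhang and Hu (2026) study the Gaussian coefficient vectors on both sides of the threshold.

**Time series.** Tieplova and Loubaton (2021) study outlying correlations between past and future under temporally white noise. For random walks without cointegration, Onatski and Wang (2018, 2019) find the limiting spectrum and its edges, and Bykhovskaya and Gorin (2022) find the edge fluctuations. We borrow cyclic summation from the last paper. We know of no earlier formula for the angles when both signal and noise are serially dependent.

**Methods.** The reduction to a small matrix follows Benaych-Georges and Nadakuditi (2011) and BG. Equations like (5) below are familiar for sample covariance matrices (Wagner et al., 2012), as is their solution by monotone iteration (Yates, 1995). Our variational edge is in the spirit of Lehner (1999), whose formula governs Gaussian matrices by Bandeira, Boedihardjo and van Handel (2023). Adding one vector at a time is the barrier method of Batson, Spielman and Srivastava (2012), used for sharp edges by Chafaï and Tikhomirov (2018). Removing a deterministic term at each step resembles the method of characteristics (von Soosten and Warzel, 2019).

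### 1.4 Outline of the paper

Section 2 treats stationary data. Section 3 states the general theorem and applies it to cointegration. Section 4 concludes, and the appendices contain the proofs.

## 2 Basic framework

### 2.1 Population setting

Throughout, $\int$ denotes the average over the unit circle.

**Assumption 1.** The process $(\mathbf u_t,\mathbf v_t)\in\mathbb R^K\times\mathbb R^M$ is centered, stationary and Gaussian.

1. Its covariance at lag $j$ is $\int e^{\mathrm ij\omega}f(\omega)$ times its covariance at lag $0$. Here $f$ is a fixed even, positive, Lipschitz function with $\int f=1$.
2. The vectors $\mathbf u_0,\mathbf v_0$ have nondegenerate covariances and at most one nonzero canonical correlation $r$.

Let $\mathbf x,\mathbf y\in\mathbb R^S$ be the paths of the leading population canonical variables for $1\le t\le S$.

### 2.2 Sample setting

The data form a $K\times S$ matrix $\mathbf U$ and an $M\times S$ matrix $\mathbf V$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared sample canonical correlations, that is, the squared cosines of the principal angles between the row spaces. Let $\widehat{\mathbf x}_j,\widehat{\mathbf y}_j$ be the unit sample canonical variables, with $\langle\widehat{\mathbf x}_j,\widehat{\mathbf y}_j\rangle=\sqrt{\lambda_j}$. Put $\theta_x=\angle(\mathbf x,\widehat{\mathbf x}_1)$ and $\theta_y=\angle(\mathbf y,\widehat{\mathbf y}_1)$. All random limits are in probability as $S\to\infty$.

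### 2.3 Results

Let $S/K\to\tau_K$ and $S/M\to\tau_M$, where $\tau_K^{-1}+\tau_M^{-1}<1$. The function
$$\eta(s)=\int\frac{sf}{1+sf}$$
increases from $-\infty$ to $1$ on $(-1/\max f,\infty)$. For $q>q_0=1/((\tau_K-1)(\tau_M-1))$ define
$$\ell_\pm=\frac12\left[\tau_K^{-1}+\tau_M^{-1}\pm\sqrt{(\tau_K^{-1}-\tau_M^{-1})^2+\frac4{q\tau_K\tau_M}}\right],\qquad s_\pm=\eta^{-1}(\ell_\pm),$$
$$g=\frac{s_+-s_-}{\ell_+-\ell_-},\qquad \nu=\frac{s_-}{g}-\ell_-,\qquad \Lambda=\left(\frac{\ell_+\ell_-}{s_+s_-}\right)^2g^3,$$
$$z(q)=q(1+\tau_K\nu)(1+\tau_M\nu).\tag{1}$$
Let $\rho_c^2$ be the largest zero of $z'$ in $(q_0,1)$, which exists by Appendix D.2. Put $\lambda_+=z(\rho_c^2)$.

**Theorem 2.1.** *Suppose that Assumption 1 holds and $r^2\to\rho^2<1$.*

1. *If $\rho^2>\rho_c^2$, then $\lambda_1\to z(\rho^2)>\lambda_+$ and $\lambda_2\to\lambda_+$. With all functions evaluated at $q=\rho^2$,*
$$\cos^2\theta_x\to\frac{\Lambda z'}{1+\tau_M\nu},\qquad \cos^2\theta_y\to\frac{\Lambda z'}{1+\tau_K\nu}.\tag{2}$$
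2. *If $\rho^2\le\rho_c^2$, then $\lambda_1\to\lambda_+$ and both angles tend to $90^\circ$.*

### 2.4 Discussion and implications of Theorem 2.1

For $f\equiv1$ we have $\eta(s)=s/(1+s)$, and therefore
$$\nu=\frac{1-q}{q\tau_K\tau_M},\qquad \Lambda=\frac{q\tau_K\tau_M}{(\tau_K-1)(\tau_M-1)q-1}.$$
Then (1) and (2) are the formulas of Theorem 2.5 in BG.

For an AR(1) process with coefficient $\phi$,
$$\eta^{-1}(\ell)=\frac{\ell}{\sqrt{1+(b^2-1)\ell^2}-b\ell},\qquad b=\frac{1+\phi^2}{1-\phi^2}.$$
Take $\tau_K=\tau_M=8$ and $\rho^2=0.49$. At $\phi=0$ the outlier is $0.63$ and the angles are $23^\circ$. At $\phi=0.7$ the outlier is $0.78$ and the angles are $35^\circ$. Applying the independent-data formulas to the latter outlier would give $\rho^2\approx0.70$ and an angle below $15^\circ$. Here persistence lowers the true precision while raising the reported one.

## 3 General framework

### 3.1 Noise and signal

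Multiplying $\mathbf U$ or $\mathbf V$ on the left by an invertible matrix does not affect CCA. After such a change, we split the rows of each panel into noise and signal. We write a row $\xi$ of $\mathbf U$ as $(\xi,0)\in\mathbb R^{2S}$, and a row of $\mathbf V$ as $(0,\xi)$.

The noise rows are divided into $N$ groups. Group $i$ forms the columns of a $2S\times d_i$ matrix $Z_i$, and may contain rows of both panels. For a column $\zeta$ put $\Sigma_\zeta=\mathbb E\zeta\zeta^{\mathsf T}$. Set
$$\Omega=I+\frac1S\sum_i\mathbb EZ_iZ_i^{\mathsf T},\qquad \|B\|_\Omega=\|\Omega^{1/2}B\Omega^{1/2}\|.$$

**Assumption 2.** There are constants $L_0\ge1$, $\delta>0$ and $p>2$ with the following properties.

1. The groups are independent, and $d_i\le L_0$.
2. For any columns $\zeta,\zeta'$ of one group and any deterministic matrix $B$,
$$\|\zeta^{\mathsf T}B\zeta'-\mathbb E\zeta^{\mathsf T}B\zeta'\|_{L^p}\le L_0\|\Sigma_\zeta^{1/2}B\Sigma_{\zeta'}^{1/2}\|_F.$$
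3. Always $\Sigma_\zeta\preceq L_0\Omega$, and the empirical eigenvalue distributions of $\Omega$ are tight.
4. If $\xi$ is a combination of one group's rows of $\mathbf U$ with a unit coefficient vector, then $\mathbb E\xi\xi^{\mathsf T}$ has at least $K+\delta S$ eigenvalues not smaller than $\delta$. The same holds for $\mathbf V$ with $M$ in place of $K$.

Part 2 holds when each group is a linear function of independent standardized innovations with bounded moments of order $2p$. Indeed, such innovations satisfy $\|\epsilon^{\mathsf T}B\epsilon-\operatorname{tr}B\|_{L^p}\le L\|B\|_F$ (Bai and Silverstein, 2010, Lemma B.26). Part 3 holds for bounded covariances, and also for a panel of random walks.

**Assumption 3.** The signal consists of a fixed number of rows and is independent of the noise. They form the columns of a matrix $E$, scaled so that the eigenvalues of $E^{\mathsf T}\Omega^{-1}E$ lie in $[\delta,\delta^{-1}]$ with probability tending to one.

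For linearly independent signal rows, this scaling is only a choice of basis in each panel.

### 3.2 Results

Let $T$ exchange the two halves of $\mathbb R^{2S}$, and put $J=J(w)=wI-T$. For a collection $H=(H_i)$ of positive definite $d_i\times d_i$ matrices, define
$$C(H)=\sum_i\mathbb EZ_iH_i^{-1}Z_i^{\mathsf T},\qquad R(w,H)=J(I+C(H)J)^{-1},\qquad \Phi_i(w,H)=\mathbb EZ_i^{\mathsf T}R(w,H)Z_i.\tag{3}$$
Inequalities between collections hold group by group, and scalars stand for multiples of the identity.

Call $(w,H)$ *admissible* if $I+C^{1/2}JC^{1/2}\succ0$. Call it a *subsolution* if, in addition, $\Phi(w,H)\succeq H$. The subsolutions form a convex set. Define
$$w_+=\inf\{w:\ (w,H)\text{ is a subsolution for some }H\}.\tag{4}$$
For $w>w_+$ there is a largest subsolution $H(w)$, and it satisfies
$$H(w)=\Phi(w,H(w)).\tag{5}$$
It is found by iterating $\Phi$ from $H_i=\mathbb EZ_i^{\mathsf T}JZ_i$. Put $\bar R(w)=R(w,H(w))$. Let $c_1\ge c_2\ge\cdots$ be the sample canonical correlations of the noise alone.

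**Theorem 3.1.** *Suppose that Assumptions 2 and 3 hold and $w_+\to w_*<1$. Suppose also that*
$$E^{\mathsf T}\bar R(w)E\to F(w),\qquad w_*<w<1,$$
*with $F$ nonrandom. Then $F$ is analytic and $F'\succ0$. Let $w_j$ be the supremum of those $w$ at which $F(w)$ has at least $j$ negative eigenvalues, with $w_j=w_*$ if there is no such $w$. Let $\mathbf b\in\mathbb R^S$ be any unit vector independent of the noise.*

1. *We have $c_1\to w_*$ and $\lambda_1\to w_1^2$. For each fixed $j$, $\max(\lambda_j,w_*^2)\to w_j^2$.*
2. *If $w_*<w_j<1$ and the kernel of $F(w_j)$ is spanned by one vector $e$, then*
$$\langle\mathbf b,\widehat{\mathbf x}_j\rangle^2=\frac{2\left[(\mathbf b,0)^{\mathsf T}J(w_j)^{-1}\bar R(w_j)Ee\right]^2}{e^{\mathsf T}F'(w_j)e}+o_P(1).\tag{6}$$
*The same holds for $\widehat{\mathbf y}_j$ with $(0,\mathbf b)$.*
3. *Suppose that $\lambda_j\to w_*^2$. Suppose also that, as $w\downarrow w_*$, $\limsup_S\|\bar R(w)\|_\Omega$ stays bounded and $(w-w_*)F(w)^{-1}\to0$. Then $\langle\mathbf b,\widehat{\mathbf x}_j\rangle\to0$ and $\langle\mathbf b,\widehat{\mathbf y}_j\rangle\to0$.*

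Taking $\mathbf b$ proportional to a true canonical variable turns (6) into the squared cosine of the estimation angle. For deterministic signals, $w_+$ and $E^{\mathsf T}\bar RE$ always converge along subsequences by Lemma B.3. The substantive hypothesis is therefore $w_*<1$, which plays the role of $\tau_K^{-1}+\tau_M^{-1}<1$.

Since $\bar R$ involves only second moments, Theorem 2.1 also holds for non-Gaussian noise satisfying Assumption 2. When $f\equiv1$, the matrix $F$ depends on the signal only through its Gram matrix. Hence, for correlations below one, the first-order statements of Theorems 2.5, 3.2, 3.4 and A.1 of BG are special cases.

### 3.3 Cointegration

**Assumption 4.** Up to an invertible linear map and a deterministic linear trend, $X_t\in\mathbb R^K$ consists of two independent parts.

1. The first is a set of $K-n$ independent random walks. Their increments are independent and standardized, with uniformly bounded moments of some order above four.
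2. The second is a Gaussian process in $\mathbb R^n$ whose law does not depend on $S$:
$$\Delta X'_t=\alpha\beta^{\mathsf T}X'_{t-1}+\varepsilon_t.$$
The matrices $\alpha,\beta$ have $m$ linearly independent columns, and the innovations are centered, i.i.d. and nondegenerate. The process $y_t=\beta^{\mathsf T}X'_t$ is a stable stationary autoregression.

Any Gaussian VAR(1) with cointegration rank $m$ has such a splitting with $n\le2m$. To see this, whiten the innovations and separate the span of the columns of $\alpha$ and $\beta$.

We use Johansen's (1995) procedure with a constant and a restricted trend. Thus $\mathbf U$ contains the de-meaned $\Delta X_t$, and $\mathbf V$ contains the de-meaned $(X_{t-1},t)$. Let $\rho_1\ge\dots\ge\rho_m$ be the population canonical correlations of $\Delta X'_t$ and $y_{t-1}$, with $\rho_j=0$ for $j>m$. Let $\mathbf x_j,\mathbf y_j$ be the de-meaned paths of the $j$th canonical pair. Then $\mathbf y_j$ is a cointegrating relation and $\widehat{\mathbf y}_j$ is its estimate.

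For this model redefine
$$z(q)=q\,\frac{(\tau-1)q+1}{(\tau+1)q-1},\qquad \rho_c^2=\frac1{\sqrt{2\tau(\tau-1)}-\tau+1},\qquad \lambda_+=z(\rho_c^2)=\frac1{(\sqrt{2\tau}-\sqrt{\tau-1})^2}.$$
The last number is the edge of Onatski and Wang (2019).

**Theorem 3.2.** *Suppose that Assumption 4 holds and $S/K\to\tau>2$. Fix $j$ and put $q=\rho_j^2$.*

1. *If $q>\rho_c^2$, then $\lambda_j\to z(q)$. If moreover $\rho_j$ is simple, then*
$$\sin^2\angle(\mathbf x_j,\widehat{\mathbf x}_j)\to\frac{(1-q)\big((\tau^2-1)q^2+1\big)}{\big((\tau-1)^2q^2-1\big)\big((\tau+1)q-1\big)},$$
$$\sin^2\angle(\mathbf y_j,\widehat{\mathbf y}_j)\to\frac{(1-q)\big((\tau-1)q+1\big)}{\tau q\big((\tau-1)q-1\big)}.$$
2. *If $q\le\rho_c^2$, then $\lambda_j\to\lambda_+$. The vectors $\widehat{\mathbf x}_j,\widehat{\mathbf y}_j$ are asymptotically orthogonal to every $\mathbf x_l,\mathbf y_l$.*

Johansen's estimated relation is therefore inconsistent when $K$ and $S$ are proportional. Its error depends on the autoregression only through $\rho_j$, so it can be estimated by solving $z(q)=\lambda_j$.

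## 4 Conclusion

The phase transition and the angle formulas of high-dimensional CCA extend to signal and noise that are both serially dependent. Our results are first order: we do not extend the central limit theorem of BG. We also require independent noise groups, whereas their Theorem A.2 permits arbitrary noise with an i.i.d. signal. Fluctuations, and estimation of (6) when the noise covariances are unknown, are natural next questions.

## Appendix A. The master equation

Let $\mathcal N\subset\mathbb R^{2S}$ be the span of the noise columns, and let $P^\perp$ project onto its orthogonal complement. In canonical bases, the compression of $T$ to $\mathcal N$ has eigenvalues $\mu_l\in\{\pm c_j,0\}$. Denote its orthonormal eigenvectors by $\varphi_l$. For $w>c_1$ put
$$G(w)=\sum_l\frac{\varphi_l\varphi_l^{\mathsf T}}{w-\mu_l},\qquad \widehat R(w)=J-JGJ=P^\perp(J-TGT)P^\perp.\tag{7}$$
Then $a^{\mathsf T}\widehat Ra$ is the minimum of $\psi^{\mathsf T}J\psi$ over $\psi\in a+\mathcal N$. It is attained at $\psi=(I-GJ)a$. Since $G'=-G^2$ and $J(2)\preceq3$,
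$$\widehat R'(w)=(I-JG)(I-GJ)\succeq P^\perp\succeq\tfrac13\widehat R(2).\tag{8}$$

**Lemma A.1.** *Let $\widehat F=E^{\mathsf T}\widehat RE$. For $w>c_1$, the number of $j$ with $\sqrt{\lambda_j}>w$ equals the number of negative eigenvalues of $\widehat F(w)$. If $w=\sqrt{\lambda_j}\in(c_1,1)$, then some $e$ satisfies*
$$\widehat F(w)e=0,\qquad e^{\mathsf T}\widehat F'(w)e=2,\qquad (\widehat{\mathbf x}_j,\widehat{\mathbf y}_j)=J^{-1}\widehat R(w)Ee.$$

*Proof.* Consider the form $J$ on $\mathcal N+\operatorname{span}E$. Its negative index is the number of $\sqrt{\lambda_j}>w$. It is positive definite on $\mathcal N$, with Schur complement $\widehat F$, which gives the count.

At $w=\sqrt{\lambda_j}$, the vector $\psi=(\widehat{\mathbf x}_j,\widehat{\mathbf y}_j)\in Ee+\mathcal N$ lies in the kernel of this form. Orthogonality of $J\psi$ to $\mathcal N$ gives $\psi=(I-GJ)Ee$, so $J\psi=\widehat REe$. Orthogonality to $E$ gives $\widehat Fe=0$. Finally, (8) gives $e^{\mathsf T}\widehat F'e=|\psi|^2=2$. ∎

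## Appendix B. The deterministic equation

Below, $L$ denotes constants independent of $S$, which may change from line to line.

**Lemma B.1.** *The admissible set is convex and is preserved when $w$ or $H$ increases. On it, $R$ and $\Phi$ are nondecreasing and concave in $(w,H)$, and $R\preceq J$. If $(w-\epsilon,H)$ is admissible, $|w|\le3$ and $H\preceq L_1S$, then $\|R(w,H)\|_\Omega\le L(\epsilon,L_1)$.*

*Proof.* Consider the following minimization over square-integrable random vectors $g_i\in\mathbb R^{d_i}$:
$$\min_g\Big\{\psi^{\mathsf T}J\psi+\sum_i\mathbb E\,g_i^{\mathsf T}H_ig_i\Big\},\qquad \psi=a+\sum_i\mathbb EZ_ig_i.\tag{9}$$
The map $g\mapsto\sum_i\mathbb EZ_iH_i^{-1/2}g_i$, composed with its adjoint, is $C$. Hence (9) reduces to minimizing
$$(a+C^{1/2}v)^{\mathsf T}J(a+C^{1/2}v)+|v|^2$$
over $v\in\mathbb R^{2S}$. The quadratic part is positive definite exactly when $(w,H)$ is admissible, and the minimum is then $a^{\mathsf T}R(w,H)a$. The objective in (9) is affine and nondecreasing in $(w,H)$. This proves all claims except the last.

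Put $B=(I+C)^{-1}$. Shifting $v$ by $-C^{1/2}Ba$ and completing the square gives
$$R=B+B(J-I)B-B(J-I)\,C^{1/2}(I+C^{1/2}JC^{1/2})^{-1}C^{1/2}\,(J-I)B.$$
Since $I+C^{1/2}JC^{1/2}\succeq\epsilon C$, the middle factor of the last term lies between $0$ and $1/\epsilon$. Thus $-LB\preceq R\preceq LB$. Finally, $C\succeq(\Omega-I)/L_1$ gives $B\preceq L\Omega^{-1}$. ∎

**Lemma B.2.** *There is a constant $\gamma_0>0$ for which the following hold.*

(a) *Some $H^*\succeq\gamma_0S$ satisfies $\Phi(w,\epsilon H^*)\succeq\epsilon(H^*+\gamma_0S)$ whenever $0<\epsilon\le1$ and $w\ge1+\epsilon$.*

(b) *Every subsolution with $w\le3$ has $H\preceq S/\gamma_0$.*

(c) *We have $0\le w_+\le1$. For $w>w_+$, the iteration of Section 3.2 decreases to the largest subsolution, which solves (5).*

(d) *If $(w,H)$ is admissible, $w\ge0$, and $\Phi(w,H)\succeq H-\epsilon S$ with $0\le\epsilon\le\gamma_0$, then $w_+\le w+2\epsilon/\gamma_0$.*

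*Proof.* (a) Starting from $B_0=I$, define
$$H_i^{(m+1)}=(1+\delta/2)^{-1}\mathbb EZ_i^{\mathsf T}B_mZ_i,\qquad B_m=(I+C(H^{(m)}))^{-1}.$$
These matrices are positive definite, decreasing in $m$, and block diagonal with respect to the two panels. Because $H^{(m+1)}\preceq H^{(m)}$, the first block of $I-B_m=C(H^{(m)})B_m$ has trace at most $(1+\delta/2)K$.

Take $\xi$ as in Assumption 2.4, and project onto the eigenvalues of $\mathbb E\xi\xi^{\mathsf T}$ that are at least $\delta$. This gives
$$\mathbb E\,(\xi,0)^{\mathsf T}B_m(\xi,0)\ge\delta\big(K+\delta S-(1+\delta/2)K\big)\ge\delta^2S/2.$$
The second panel is treated in the same way. The limit $H^*$ is therefore at least a constant times $S$, and
$$\mathbb EZ_i^{\mathsf T}(I+C(H^*))^{-1}Z_i=(1+\delta/2)H_i^*.$$
For $J\succeq\epsilon$, formula (9) gives $R(w,\epsilon H^*)\succeq\epsilon(I+C(H^*))^{-1}$, which proves (a).

(b) Let $h=\max_i\|H_i\|/S$. Since $J\preceq4$, (9) gives $R\preceq(I/4+(\Omega-I)/h)^{-1}$. Taking traces in $H_i\preceq\Phi_i$ yields, for $h\ge4$,
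$$1\le\frac{L_0^2}{S}\sum_l\frac{\omega_l}{h/4-1+\omega_l},$$
where the $\omega_l$ are the eigenvalues of $\Omega$. By tightness, this fails once $h$ exceeds a constant.

(c) Part (a) gives $w_+\le1$. A subsolution has $0\prec H_i\preceq\mathbb EZ_i^{\mathsf T}JZ_i$, and the diagonal entries on the right are $w\,\mathbb E|\zeta|^2$. Hence $w>0$. By monotonicity and $R\preceq J$, the iterates decrease and dominate every subsolution at $w$. Their limit is thus admissible and solves (5).

(d) By concavity, $(1-t)(w,H)+t(2,H^*)$ is a subsolution for $t=\epsilon/\gamma_0$. ∎

For $w_0<2$, let $\mathcal P(w_0)$ consist of the functions that are analytic on $\mathbb C\setminus(-\infty,w_0]$, real on $(w_0,\infty)$, and have nonnegative imaginary part in the upper half-plane. By (7), $a^{\mathsf T}\widehat R(w)a\in\mathcal P(c_1)$.

**Lemma B.3.** *Functions in $\mathcal P(w_0)$ are nondecreasing and concave on $(w_0,\infty)$. A family that is bounded at $2$ and $3$ is bounded on compact subsets of $\mathbb C\setminus(-\infty,w_0]$. Moreover, $a^{\mathsf T}\bar R(w)a\in\mathcal P(w_+)$, and $\|\bar R(w)\|_\Omega\le L$ on $[2,3]$.*

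*Proof.* The Nevanlinna representation reads
$$\varphi(w)=\varphi(2)+(w-2)\left[b+\int_{(-\infty,w_0]}\frac{\mu(dx)}{(w-x)(2-x)}\right],\qquad b\ge0,\quad\mu\ge0.$$
It gives monotonicity and concavity. It also bounds the bracket by $\varphi(3)-\varphi(2)$ times a locally bounded function of $w$.

The iterates in Lemma B.2(c) are rational in $w$ and have no poles on $(w_+,\infty)$. Suppose that $\operatorname{Im}w>0$ and $\operatorname{Im}H\succ0$. Then $\operatorname{Im}(J^{-1}+C)\prec0$, so $\operatorname{Im}R\succ0$ and $\operatorname{Im}\Phi\succ0$. By induction the quadratic forms of the iterated $R$ lie in $\mathcal P(w_+)$, and so do their limits. The norm bound follows from Lemmas B.1 and B.2(b), since $(1,H)$ is always admissible. ∎

By Vitali's theorem, if two such bounded sequences have a difference tending to zero on an interval, then it does so locally uniformly, with derivatives. For random functions the same holds in probability, by passing to subsequences.

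## Appendix C. Asymptotic approximations

### C.1 A comparison principle

Let $\widehat R_{(i)}$ denote (7) computed without group $i$. Throughout this appendix, $i$ is a deterministic index and $A\succeq0$ is a deterministic matrix with $\operatorname{tr}A\Omega^{-1}\le1$. Both may depend on $S$.

**Proposition C.1.** *Fix $\gamma\in(0,1/4)$. Let $(w^\pm,H^\pm)$ be admissible, with $w^-\le w^+$ and $w^+>1$. Assume that*
$$\gamma S\preceq H^-\preceq H^+\preceq S/\gamma,\qquad \|R(w^\pm,H^\pm)\|_\Omega\le1/\gamma,$$
$$\Phi(w^-,H^-)\succeq(1+3\gamma)H^-,\qquad \Phi(w^+,H^+)\preceq(1-3\gamma)H^+.$$
*Then, with probability tending to one,*
$$c_1<w^-,\qquad Z_i^{\mathsf T}\widehat R_{(i)}(w^-)Z_i\succeq H_i^-,\qquad Z_i^{\mathsf T}\widehat R_{(i)}(w^+)Z_i\preceq H_i^+.$$
*Moreover,*
$$\pm\operatorname{tr}A\big(\widehat R(w^\pm)-R(w^\pm,H^\pm)\big)\le o_P(1).$$

*Proof.* Number the groups so that $i=N$, and note that $N\le2S$. Replace $Z_k$, $J$ and $A$ by $\Omega^{-1/2}Z_k$, $\Omega^{1/2}J\Omega^{1/2}$ and $\Omega^{-1/2}A\Omega^{-1/2}$. Each $R$ becomes $\Omega^{1/2}R\Omega^{1/2}$. Now $\|\Sigma_\zeta\|\le L_0$ and $\operatorname{tr}A\le1$.

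**Step 1: the path.** Fix a sign. In (9), replace $\mathbb EZ_lg_l$ for $l\le k$ by $Z_lb_l$, where $b_l\in\mathbb R^{d_l}$ carries no penalty. Call this problem $k$. When its quadratic part is positive definite, denote its value by $a^{\mathsf T}R_ka$. Thus $R_0=R(w,H)$ and $R_N=\widehat R(w)$.

Setting $g_k=0$ in problem $k-1$ preserves positive definiteness. It defines a matrix $R_k^\circ$ that depends only on $Z_1,\dots,Z_{k-1}$. Put
$$\Theta_k=\mathbb EZ_kH_k^{-1}Z_k^{\mathsf T},\qquad \Pi_k=Z_k^{\mathsf T}R_k^\circ Z_k.$$
Minimizing over $g_k$ last gives $R_{k-1}=R_k^\circ(I+\Theta_kR_k^\circ)^{-1}$. Minimizing over $b_k$ last shows that problem $k$ is positive definite exactly when $\Pi_k\succ0$. In that case
$$\Delta_k:=R_k-R_{k-1}=R_k^\circ\Big[\Theta_k^{1/2}\big(I+\Theta_k^{1/2}R_k^\circ\Theta_k^{1/2}\big)^{-1}\Theta_k^{1/2}-Z_k\Pi_k^{-1}Z_k^{\mathsf T}\Big]R_k^\circ.\tag{10}$$

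Comparing objectives gives $R_k^-\preceq R_k^+$, $R_k^+\succeq0$ and $\Pi_k^-\preceq\Pi_k^+$. Hence $\Xi_k=2R_k^+-R_k^-$ satisfies $-\Xi_k\preceq R_k^\pm\preceq\Xi_k$. Writing $R_k^\pm=\Xi_k^{1/2}W\Xi_k^{1/2}$ with $\|W\|\le1$, we obtain
$$\|R_k^\pm\|_F\le\|\Xi_k\|_F,\qquad (R_k^\pm)^2\preceq\|\Xi_k\|\,\Xi_k.\tag{11}$$

**Step 2: stopping.** Let $\mathbb E_{k-1}$ condition on the first $k-1$ groups, and put
$$\mathcal M_k^\pm=\sum_{l\le k}(\Delta_l^\pm-\mathbb E_{l-1}\Delta_l^\pm).$$
Let $\mathcal B$ consist of $I$ and the matrices $\mathbb E\zeta'\zeta^{\mathsf T}$ for columns of a common group. It has $O(S)$ elements, each of norm at most $L_0$. Stop after the first step at which one of the following fails:

- (i) $\Pi_k^-\succeq(1+\gamma)H_k^-$ and $\Pi_k^+\preceq(1-\gamma)H_k^+$;
- (ii) $\|\Xi_k\|_F\le\sqrt S\log S$;
- (iii) $|\operatorname{tr}B\mathcal M_k^\pm|\le S/\log S$ for all $B\in\mathcal B$;
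- (iv) $|\operatorname{tr}A\mathcal M_k^\pm|\le1$.

If (i) fails, define the final increments by (10) with $(1\mp\gamma)H_k^\pm$ in place of $\Pi_k^\pm$. All later increments are zero. The estimates and sums below refer to the steps actually taken.

**Step 3: drift and moments.** We have $\|\Theta_k\|\le L/S$, and $R_k^\circ=(I-R_{k-1}\Theta_k)^{-1}R_{k-1}$. By (ii) at the previous step, $\|R_{k-1}\Theta_k\|=o(1)$. The first term in the brackets of (10) therefore lies between $(1-o(1))\Theta_k$ and $(1+o(1))\Theta_k$.

Put $D_k^\pm=R_k^{\circ\pm}\Theta_k^\pm R_k^{\circ\pm}$ and $D_k=D_k^++D_k^-$. The matrices $\Pi_k^\pm$ used in (10) always obey (i). Hence, for large $S$,
$$\mathbb E_{k-1}\Delta_k^-\succeq\tfrac\gamma2D_k^-,\qquad \mathbb E_{k-1}\Delta_k^+\preceq-\tfrac\gamma2D_k^+,\qquad \mathbb E_{k-1}(\Xi_k-\Xi_{k-1})\preceq-\tfrac\gamma2D_k.\tag{12}$$

They also satisfy $\Pi_k^\pm\succeq S/L$. For $B\succeq0$, Assumption 2.2 gives $\|\zeta^{\mathsf T}B\zeta\|_{L^p}\le L\,\mathbb E\zeta^{\mathsf T}B\zeta$. Also $\mathbb EZ_kZ_k^{\mathsf T}\preceq S\Theta_k/\gamma$. Apply these facts to the two semidefinite terms of (10). With $\|\cdot\|_1$ the trace norm, we get
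$$\mathbb E_{k-1}\|\Delta_k^\pm\|_1^p\le L(\operatorname{tr}D_k)^p,\qquad \mathbb E_{k-1}|\operatorname{tr}A\Delta_k^\pm|^2\le L(\operatorname{tr}AD_k)^2.\tag{13}$$
Since $(R_k^\circ)^2\preceq2R_{k-1}^2$, inequality (11) gives
$$\operatorname{tr}D_k\le\frac{L\|\Xi_{k-1}\|_F^2}S\le L\log^2S,\qquad \operatorname{tr}AD_k\le\frac{L\log S}{\sqrt S}\operatorname{tr}A\Xi_{k-1}.\tag{14}$$

Before stopping, (12) yields
$$0\preceq\Xi_k\preceq\Xi_0-\frac\gamma2\sum_{l\le k}D_l+2\mathcal M_k^+-\mathcal M_k^-.$$
Take traces against $I$ and $A$, and use (iii) and (iv). This gives $\operatorname{tr}A\Xi_k\le L$ before stopping. Bounding the last step by (14), we also get, on every path,
$$\sum_k\operatorname{tr}D_k\le LS,\qquad \sum_k\operatorname{tr}AD_k\le L.\tag{15}$$

**Step 4: stopping is unlikely.** For (iv), Doob's inequality and (13)–(15) give
$$\mathbb E\max_k|\operatorname{tr}A\mathcal M_k^\pm|^2\le L\log S/\sqrt S.\tag{16}$$

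For (iii), Burkholder's inequality gives $\mathbb E\max_k|\operatorname{tr}B\mathcal M_k^\pm|^p\le LS^{p/2}\log^{2p}S$. A union bound makes the failure probability at most $LS^{1-p/2}\log^{3p}S=o(1)$.

For (ii), use $\Xi_{k-1}\succeq0$ together with (12)–(14):
$$\mathbb E_{k-1}\|\Xi_k\|_F^2\le\|\Xi_{k-1}\|_F^2+L(\operatorname{tr}D_k)^2\le\|\Xi_{k-1}\|_F^2\Big(1+\frac{L\operatorname{tr}D_k}S\Big).$$
Thus $\|\Xi_k\|_F^2\exp\big(-LS^{-1}\sum_{l\le k}\operatorname{tr}D_l\big)$ is a nonnegative supermartingale. By (15), the terminal value of $\|\Xi_k\|_F^2$ has mean at most $LS$. Hence (ii) fails with probability at most $L/\log^2S$.

For (i), note that (12) gives $R_{k-1}^-\succeq R_0^-+\mathcal M_{k-1}^-$ and $R_{k-1}^+\preceq R_0^++\mathcal M_{k-1}^+$. Also $\|R_k^\circ-R_{k-1}\|_1\le L\log^2S$. By (iii) and the hypotheses on $\Phi$, the unmodified $\Pi_k^\pm$ satisfy
$$\mathbb E_{k-1}\Pi_k^-\succeq(1+2\gamma)H_k^-,\qquad \mathbb E_{k-1}\Pi_k^+\preceq(1-2\gamma)H_k^+.$$
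Failure of (i) therefore needs a deviation of size $\gamma^2S$. By Assumption 2.2 and (ii), its conditional probability is at most $L(\log S/\sqrt S)^p$. The sum over $k$ tends to zero.

If no stopping occurs, problem $N$ is positive definite at $w^-$, so $c_1<w^-$. Since $R_N^\circ=\widehat R_{(i)}$, condition (i) gives the bounds for group $i$. The trace bounds follow from (12) and (16). ∎

### C.2 Approximation of the resolvent and the edge

**Proposition C.2.** *If $w_+\to w_*<1$, then $c_1\le w_*+o_P(1)$. Locally uniformly on $(w_*,\infty)$, and with derivatives,*
$$\operatorname{tr}A(\widehat R-\bar R)\to0,\qquad S^{-1}\big(Z_i^{\mathsf T}\widehat R_{(i)}Z_i-H_i(w)\big)\to0.\tag{17}$$
*Likewise $a^{\mathsf T}(\widehat R-\bar R)a'\to0$ whenever $(a,a')$ is independent of the noise and $|\Omega^{-1/2}a|+|\Omega^{-1/2}a'|=O_P(1)$.*

*Proof.* Fix $w\in[2,3]$ and $t\in(0,1)$. Put $H^\pm=H(w)\pm t(H(w)-H^*)$. Concavity and Lemma B.2(a) give
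$$\Phi(w,H^-)\succeq H^-+t\gamma_0S,\qquad \Phi(w,H^+)\preceq H^+-t\gamma_0S.$$
Both $H^\pm$ lie between $(1-t)H(w)$ and $(1+t)H(w)$. Since $J\succ0$, (9) places $R(w,H^\pm)$ between $(1-t)\bar R$ and $(1+t)\bar R$. Apply Proposition C.1 with $w^\pm=w$ and let $t\downarrow0$. This proves (17) at each $w\in[2,3]$.

Next fix a small $\epsilon>0$ and take
$$(w^-,H^-)=(1-\epsilon)\big(w_*+\epsilon,\,H(w_*+\epsilon)\big)+\epsilon\,(2,H^*).$$
This is a subsolution with margin $\epsilon\gamma_0S$, and $\epsilon\gamma_0S\preceq H^-\preceq H(3)$. The pair $(w^--\epsilon,H^-)$ is admissible because $(1,H^*)$ is. Lemma B.1 therefore bounds $\|R(w^-,H^-)\|_\Omega$. Apply Proposition C.1 with this pair and the upper pair constructed above at $w=3$. It gives $c_1<w_*+3\epsilon$ with probability tending to one.

Lemma B.3 and Vitali's theorem now extend (17) to $(w_*,\infty)$. Since $A$ was an arbitrary sequence, the convergence is uniform in $A$. Polarization and conditioning give the last claim. ∎

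**Proposition C.3.** *If $w_+\to w_*<1$, then $c_1\to w_*$.*

*Proof.* Otherwise, along a subsequence, the event $c_1<w_*-2\epsilon$ has probability bounded below for some $\epsilon>0$. On this event, the random functions in (17), viewed as quadratic forms, belong to $\mathcal P(w_*-2\epsilon)$. By Lemma B.3, they and their derivatives are bounded on $[w_*-\epsilon,3]$, outside an event of vanishing probability.

On that interval $Z_i^{\mathsf T}\widehat R_{(i)}Z_i$ is also positive semidefinite and concave. It is at least $\gamma_0S/2$ at $w=2$, so it is at least $S/L$ on $[w_*,2]$.

Apply (17) with the worst deterministic $A$ and $i$. For each small $\epsilon'>0$, at $w=w_*+\epsilon'$ and for large $S$ in the subsequence, we obtain
$$\|\bar R(w)\|_\Omega+\|\bar R'(w)\|_\Omega\le L,\qquad H(w)\succeq S/L.$$
Here and below, $L$ does not depend on $\epsilon'$. In particular, $\|H_i'(w)\|\le LS$.

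Put $H_t=H(w)-tH'(w)$ and
$$Y_t=\Omega^{-1/2}\big(J(w-t)^{-1}+C(H_t)\big)\Omega^{-1/2}.$$
The first two derivatives of $Y_t$ are bounded for $0\le t\le1/L$, and $\|Y_0^{-1}\|\le L$. After enlarging $L$, the matrix $Y_t$ is invertible on this interval and $\|\partial_t^2Y_t^{-1}\|\le L$. Then $I+C(H_t)J(w-t)$ is never singular, so $(w-t,H_t)$ stays admissible.

This path is tangent at $t=0$ to the solution curve of (5). Hence $\Phi(w-t,H_t)\succeq H_t-Lt^2S$. Lemma B.2(d) gives
$$w_+\le w_*+\epsilon'-t+Lt^2.$$
Choosing first $t$ and then $\epsilon'$ small contradicts $w_+\to w_*$. ∎

### C.3 Proof of Theorem 3.1

By Proposition C.2 and Lemma B.3, $F$ is analytic, and $\widehat F\to F$ locally uniformly with derivatives. Since $H(2)\succeq\gamma_0S$,
$$\bar R(2)\succeq\big(I+C(H(2))\big)^{-1}\succeq\Omega^{-1}/L.$$
Together with (8) and Assumption 3, this gives $F'\succeq1/L$. Each eigenvalue of $F$ is therefore strictly increasing. Part 1 follows from the count in Lemma A.1, Proposition C.3 and $\lambda_1\ge c_1^2$.

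For part 2, a unit null vector of $\widehat F(\sqrt{\lambda_j})$ tends to $\pm e/|e|$. Also $J^{-1}=(wI+T)/(w^2-1)$ and $\Omega\succeq I$. Proposition C.2 therefore applies to the eigenvector formula in Lemma A.1 and gives (6).

For part 3, let $\widetilde G$ be defined as $G$ in (7), but for the space $\mathcal N+\operatorname{span}E$. Fix $w$ slightly above $w_*$. Block inversion gives
$$J-J\widetilde GJ=\widehat R-\widehat RE\widehat F^{-1}E^{\mathsf T}\widehat R.$$
With $a=(\mathbf b,0)$, we obtain $a^{\mathsf T}\widetilde Ga\le L(1+\|F(w)^{-1}\|)$ with probability tending to one. The constant $L$ does not depend on $w$.

In the spectral expansion of $a^{\mathsf T}\widetilde Ga$, the outliers contribute at least $-L$ and all other terms are nonnegative. Keeping the term of $\sqrt{\lambda_j}$ gives
$$\langle\mathbf b,\widehat{\mathbf x}_j\rangle^2\le L(w-w_*)(1+\|F(w)^{-1}\|)+o_P(1).$$
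Let $w\downarrow w_*$. The argument for $\widehat{\mathbf y}_j$ is the same. ∎

## Appendix D. Explicit solutions

### D.1 Identifying the solution

**Lemma D.1.** *Let the groups have finitely many types. Let $w(q)$ and $h_i(q)\succ0$ be real-analytic on $[q_c,q_1)$ and independent of $S$, with $h_i$ depending only on the type. Assume the following.*

1. *We have $w'>0$ on $(q_c,q_1)$, $w'(q_c)=0$, and $0<w(q_c)<1<w(q_1-)\le3$.*
2. *If $q>q_c$ and $w(q)\ne1$, then $(w,Sh)$ is admissible for large $S$ and $\Phi(w,Sh)=Sh+o(S)$.*
3. *Some diagonal entry of $h$, belonging to columns with bounded $\|\Sigma_\zeta\|$, has nonzero derivative at $q_c$.*

*Then $w_+\to w(q_c)$, and $c_j\to w(q_c)$ for every fixed $j$. For $q$ as in condition 2,*
$$\|\bar R(w)-R(w,Sh)\|_\Omega\to0.$$

*Proof.* Lemma B.2(d) gives $\limsup w_+\le w(q_c)$.

Suppose first that $w=w(q)>1$. Choose a constant $\epsilon$ so small that $H^0=\epsilon H^*\preceq Sh/2$ and Lemma B.2(a) applies. Put $H^t=Sh+t(Sh-H^0)$. By concavity, $H^{-t}$ is a subsolution for some $t=o(1)$, so $H(w)\succeq Sh-o(S)$.

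Now let $t\ge0$ be minimal with $H(w)\preceq H^t$. Monotonicity and concavity give
$$H(w)\preceq\Phi(w,H^t)\preceq H^t+(1+t)o(S)-t\epsilon\gamma_0S.$$
Minimality forces $t=o(1)$. Thus $H(w)=Sh+o(S)$ when $w>1$. By Lemma B.3 and analytic continuation, the same holds for every $q>q_c$.

Consequently, $\Omega^{-1/2}(J^{-1}+C)\Omega^{-1/2}$ changes by $o(1)$ when $H(w)$ is replaced by $Sh$. Its inverse at $H(w)$ is bounded by Lemma B.3. This proves the norm convergence.

By conditions 1 and 3, an entry of $h$ has $w$-derivative tending to infinity as $w\downarrow w(q_c)$. It cannot extend analytically across that point. Lemma B.3 then gives $\liminf w_+\ge w(q_c)$.

By (17), the same derivative is the limit of $S^{-1}\operatorname{tr}\Sigma_\zeta\widehat R'(w)$. By (8), this is at most
$$L+\frac LS\sum_l(w-\mu_l)^{-2}.$$
On the event $c_j\le w(q_c)-\epsilon$, the bound is at most $L(1+\epsilon^{-2})+o_P(1)$ for each fixed $w>w(q_c)$. Taking $w$ close to $w(q_c)$ shows that this event has vanishing probability. ∎

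Since $\lambda_j\ge c_j^2$, in this situation part 1 of Theorem 3.1 becomes $\lambda_j\to w_j^2$ for all $j$.

### D.2 Proof of Theorem 2.1

After invertible changes of basis, the noise rows are independent with a common Toeplitz covariance $A$. Its spectrum lies in $[\min f,\max f]$. The signal rows have covariance $A$ and cross-covariance $rA$, with $r\ge0$.

Make each noise row a group, and let $E$ have columns $S^{-1/2}(\mathbf x,0)$ and $S^{-1/2}(0,\mathbf y)$. Assumptions 2 and 3 hold. For continuous $\varphi$, Szegő's theorem gives $S^{-1}\operatorname{tr}A\varphi(A)\to\int f\varphi(f)$. By a variance bound, $S^{-1}\mathbf x^{\mathsf T}\varphi(A)\mathbf x$ and $S^{-1}\mathbf y^{\mathsf T}\varphi(A)\mathbf y$ have the same limit. The limit of $S^{-1}\mathbf x^{\mathsf T}\varphi(A)\mathbf y$ is $\rho$ times that.

The numbers $\ell_\pm$ are the eigenvalues of
$$Y=\begin{pmatrix}\tau_K^{-1}&-(q\tau_K\tau_M)^{-1/2}\\-(q\tau_K\tau_M)^{-1/2}&\tau_M^{-1}\end{pmatrix}.$$
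In particular, $q(1-\tau_K\ell_-)(1-\tau_M\ell_-)=1$. At $q=1$, $s_-$ vanishes and has positive derivative. As $q\downarrow q_0$, $g\to\infty$. Thus (1) gives $z(q_0+)=z(1)=1$ and $z'(1)>0$. Hence $\rho_c^2$ exists, and $z'>0$ from $\rho_c^2$ to slightly beyond $1$.

Since $\eta(s)\le s$, we have $\nu\ge0$ for $q\le1$. Comparing eigenvalues shows that $\mathsf N:=\eta^{-1}(Y)=g(Y+\nu I)$. Put
$$w=\sqrt z,\qquad \Gamma=w^{-1}\operatorname{diag}(\mathsf N_{11},\mathsf N_{22}),\qquad h=\operatorname{diag}(\tau_K^{-1},\tau_M^{-1})\,\Gamma^{-1}.$$
The two entries of $h$ are assigned to the rows of the two panels.

View $J$ as a $2\times2$ matrix. Then (1) says that $\Gamma^{1/2}J\Gamma^{1/2}=\mathsf N$. We have $C(Sh)=(\Gamma+o(1))\otimes A$. This is admissible because $1+s_\pm f>0$, with a margin that persists at $q=\rho_c^2$. Moreover,
$$\int fJ(I+f\Gamma J)^{-1}=\Gamma^{-1/2}\eta(\mathsf N)\Gamma^{-1/2}=\Gamma^{-1/2}Y\Gamma^{-1/2},$$
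and the diagonal of this matrix is $h$.

If $h'$ vanished at $\rho_c^2$, then so would $\mathsf N'$ and $Y'$, which is false. Lemma D.1 therefore applies, and
$$F=h^{1/2}\begin{pmatrix}1&-\rho/\sqrt q\\-\rho/\sqrt q&1\end{pmatrix}h^{1/2}.$$
This has one negative eigenvalue if $q<\rho^2$ and none otherwise. The eigenvalue limits follow.

Suppose that $\rho^2>\rho_c^2$. At $q=\rho^2$ take $e=h^{-1/2}(1,1)^{\mathsf T}$. Then $e^{\mathsf T}F'e=2w/(qz')$, where $F'$ is the derivative in $w$. Also,
$$\int f(I+f\Gamma J)^{-1}=\Gamma^{1/2}\mathsf N^{-1}Y\Gamma^{-1/2},\qquad \mathsf N^{-1}Y=a_0I+a_1Y,\qquad a_0=\frac{\ell_+\ell_-}{s_+s_-}\,g,$$
for some scalar $a_1$.

Take $\mathbf b=\mathbf x/|\mathbf x|$ in (6). The $a_1$ terms cancel because $\sqrt{\tau_K}\,Y_{11}+\rho\sqrt{\tau_M}\,Y_{12}=0$. The bracket in (6) thus tends to $a_0\sqrt{\tau_K\Gamma_{11}}$. Since $\tau_K\Gamma_{11}=g(1+\tau_K\nu)/w$,
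$$\cos^2\theta_x\to\frac{a_0^2g(1+\tau_K\nu)\,qz'}{z}=\frac{\Lambda z'}{1+\tau_M\nu}.$$
Exchanging the panels gives the limit for $\theta_y$.

If $\rho^2\le\rho_c^2$, then $F^{-1}=O((q-\rho_c^2)^{-1})$, while $w-w_*=O((q-\rho_c^2)^2)$. Part 3 of Theorem 3.1 applies. ∎

### D.3 Proof of Theorem 3.2

**Step 1: reduction.** Let $\psi$ be the cyclic forward difference on $\mathbb R^S$, with Fourier symbol $e^{\mathrm i\omega}-1$. Let $\psi^{-1}$ be its inverse on vectors of mean zero, extended by zero on constants.

If $u$ is the de-meaned increment of a series, then $\psi^{-1}u$ differs from its de-meaned lagged level by a multiple of the de-meaned trend. That trend is proportional to $\psi^{-1}\delta_S$, where $\delta_S$ is the last coordinate vector.

Each random walk thus supplies a noise group with columns $(u,0)$ and $(0,\psi^{-1}u)$, and Assumption 2 holds. The coordinates of $X'$ supply $2n$ such columns, which we divide by $\sqrt S$ and treat as signal. The last signal column is $(0,\psi^{-1}\delta_S)$.

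For continuous symbols, normalized circulant quadratic forms in $\Delta X'_t$ and $y_{t-1}$ converge to their stationary expectations. This follows from the ergodic theorem and trigonometric approximation. Their cross terms with $\delta_S$ vanish. In particular, Assumption 3 holds.

**Step 2: the noise.** Put $c=1/\tau$. For $q\ge\rho_c^2$ define
$$\kappa=\frac{(1-c)q-c}{(1+c)q-c}\in(0,1),\qquad k=1-\kappa,\qquad d=\frac{ck}q,\qquad b=\frac{c(1+\kappa)}{1-c},\qquad w=\sqrt{z(q)}.$$
Substitution gives
$$z-k=\frac{c\kappa k}d,\qquad 2z-k=\frac{(1-c)k^2}d,\qquad z-1=\frac{(1-c)\kappa(b-k)}d.\tag{18}$$
Set
$$h=\frac{c\kappa}k\begin{pmatrix}2w&1\\1&w/k\end{pmatrix}\succ0,\qquad \Gamma=ch^{-1}=\frac d{\kappa(1-c)}\begin{pmatrix}w/k&-1\\-1&2w\end{pmatrix}.$$

At each nonzero frequency, $C(Sh)$ has symbol $(1+o(1))\mathcal D\Gamma\mathcal D^*$, where $\mathcal D=\operatorname{diag}(1,1/\psi)$. Put $\mathcal J=\mathcal D^*J\mathcal D$ and $\sigma=b+\kappa-e^{\mathrm i\omega}$. Using (18), we find
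$$\mathcal J^{-1}+\Gamma=\frac1{z-1}\begin{pmatrix}wb/k&-\bar\sigma\\-\sigma&w(\sigma+\bar\sigma)\end{pmatrix},\qquad \det(\mathcal J^{-1}+\Gamma)=\frac{|1-\kappa e^{\mathrm i\omega}|^2}{(z-1)\kappa(1-c)}.$$

For $w<1$, both this determinant and $\det\mathcal J$ are negative. Hence $I+\Gamma\mathcal J$ has positive determinant. It has a positive eigenvalue because $\mathcal J$ does, so both its eigenvalues are positive. This proves admissibility, with a margin uniform in $\omega$. For $w>1$ admissibility is automatic.

The symbol of $\mathcal D^*R\mathcal D$ converges uniformly to
$$\mathcal R=(\mathcal J^{-1}+\Gamma)^{-1}=\frac{\kappa(1-c)}{|1-\kappa e^{\mathrm i\omega}|^2}\begin{pmatrix}w(\sigma+\bar\sigma)&\bar\sigma\\\sigma&wb/k\end{pmatrix}.\tag{19}$$
The averages of $|1-\kappa e^{\mathrm i\omega}|^{-2}$ and $e^{\mathrm i\omega}|1-\kappa e^{\mathrm i\omega}|^{-2}$ are $1/(1-\kappa^2)$ and $\kappa/(1-\kappa^2)$. Therefore $\int\mathcal R=h$.

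The derivative $z'$ has the sign of $(\tau^2-1)q^2-2(\tau-1)q-1$, whose positive root is $\rho_c^2$. Also $z(1)=1$ and $h_{11}'(\rho_c^2)>0$. Lemma D.1 applies. By (19), $\limsup_S\|\bar R\|_\Omega$ stays bounded at the edge.

**Step 3: the signal.** Write $u_t=\Delta X'_t$. Choose coordinates in which $u_t$ and $y_t$ have identity covariances and
$$\alpha^{\mathsf T}\alpha=Q=\operatorname{diag}(\rho_j^2).$$
The canonical pairs are then $a_j^{\mathsf T}u_t$ and $y_{j,t-1}$, where $a_j=\alpha_j/\rho_j$. Put
$$\xi_t=\sum_{l\ge0}\kappa^lu_{t-l},\qquad V=\mathbb E\xi_t\xi_t^{\mathsf T},\qquad \mathsf G=\mathbb E\xi_ty_t^{\mathsf T},\qquad B=\mathbb Eu_{t+1}\xi_t^{\mathsf T}=\alpha\mathsf G^{\mathsf T}.$$
Stationarity gives $(1-\kappa^2)V=I+\kappa(B+B^{\mathsf T})$.

By (19), $F$ is the direct sum of $h_{22}>0$, which comes from the trend, and
$$\kappa(1-c)\begin{pmatrix}w(W+W^{\mathsf T})&W\\W^{\mathsf T}&(wb/k)V\end{pmatrix},\qquad W=bV-B.$$
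The lower right block is positive definite. By (18), its Schur complement is
$$\frac{\kappa(1-c)k}{wb}\left[\frac{bc}d\,I-BV^{-1}B^{\mathsf T}\right].\tag{20}$$

To evaluate this, let $\widetilde\alpha=\mathbb Eu_ty_t^{\mathsf T}=\alpha+\beta$. Stationarity of $y_t=y_{t-1}+\beta^{\mathsf T}u_t$ gives $\widetilde\alpha^{\mathsf T}\widetilde\alpha=Q$. The recursion $\mathsf G=\widetilde\alpha+\kappa\mathsf G(I+\alpha^{\mathsf T}\beta)$ can be written as
$$\mathsf G=\mathsf M\widetilde\alpha(k+\kappa Q)^{-1},\qquad \mathsf M=I+\kappa\mathsf G\alpha^{\mathsf T}.$$
It follows that
$$(1-\kappa^2)V=\mathsf M\mathsf M^{\mathsf T}-\kappa^2\mathsf GQ\mathsf G^{\mathsf T}=\mathsf M\big[I-\kappa^2\widetilde\alpha Q(k+\kappa Q)^{-2}\widetilde\alpha^{\mathsf T}\big]\mathsf M^{\mathsf T}.$$
Since $V\succ0$, the matrix $\mathsf M$ is invertible, and
$$\mathsf G^{\mathsf T}V^{-1}\mathsf G=(1+\kappa)Q(k+2\kappa Q)^{-1}.\tag{21}$$

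Define the increasing function $\chi(x)=(1+\kappa)x^2/(k+2\kappa x)$ on $x\ge0$. Substitution gives $\chi(q)=bc/d$. By (21), the bracket in (20) has eigenvalue $\chi(q)-\chi(\rho_j^2)$ on $a_j$, and $\chi(q)>0$ on the complement of these vectors.

The negative eigenvalues of $F$ thus correspond to $\rho_j^2>q$, which proves the eigenvalue limits. Also $F^{-1}$ has at most a simple pole at $q=\rho_c^2$. Part 2 of the theorem follows from part 3 of Theorem 3.1.

**Step 4: the angles.** Let $q=\rho_j^2>\rho_c^2$ be simple. The null vector of $F$ is
$$e=\Big(a_j,\ -\frac kw\,a_j+\frac k{wb}V^{-1}B^{\mathsf T}a_j,\ 0\Big).$$
Differentiating (20), with $\chi'$ taken at fixed $\kappa$, gives
$$e^{\mathsf T}F'e=\frac{2\kappa(1-c)k\,\chi'(q)}{b\,z'(q)}=\frac{2\big((1-c)q-c\big)z}{q^2z'}.$$

We have $J^{-1}R=I-CR$. By (18) and (19), the first row of $\Gamma\mathcal R$ sends $(1,-k/w)^{\mathsf T}$ to $c$. Its second entry is $-(dw/k)\,e^{-\mathrm i\omega}/(1-\kappa e^{-\mathrm i\omega})$. The first half of $\sqrt S\,J^{-1}\bar REe$ is therefore, asymptotically, the path of
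$$(1-c)\,a_j^{\mathsf T}u_t+\frac c{\chi(q)}\,a_j^{\mathsf T}BV^{-1}\xi_{t-1}.$$
By (21), its covariance with $a_j^{\mathsf T}u_t$ is $1$. Its covariance with $y_{j,t-1}$ is $((1-c)q+c)/\sqrt q$.

Finally, $\mathbf y_j$ lies in the row space of $\mathbf V$, so $\langle\mathbf y_j,\widehat{\mathbf x}_j\rangle=\sqrt{\lambda_j}\,\langle\mathbf y_j,\widehat{\mathbf y}_j\rangle$. Formula (6) gives
$$\cos^2\angle(\mathbf x_j,\widehat{\mathbf x}_j)\to\frac{q^2z'}{((1-c)q-c)\,z},\qquad \cos^2\angle(\mathbf y_j,\widehat{\mathbf y}_j)\to\frac{q\,((1-c)q+c)^2\,z'}{((1-c)q-c)\,z^2}.$$
Substituting $z(q)$ and $c=1/\tau$ gives the stated formulas. ∎
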